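\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bX}{\mathbf X}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\vxi}{\bm\xi}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\bar\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}

\title[Frequentist Feasibility of Bayesian Chance Constraints]{Bayesian Joint Chance Constrained Optimization: Frequentist Feasibility and an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Bayesian joint chance constrained program returns the cheapest decision that satisfies $m$ uncertain constraints with posterior probability $1-\alpha$. We determine how often this decision violates the true constraints, for convex programs with uncertain right-hand sides. With independent Gaussian estimation errors, the violation probability is at most $\alpha(\log\log(1/\alpha)+C)$, whatever the number of constraints, the number of variables, the cost and the true parameter. The iterated logarithm is necessary, and its coefficient $1$ is sharp. The upper bound extends, in finite samples, to log-concave exact and variational posteriors whose marginals are regular and calibrated. We also show that the sign of dependence decides whether a dimension-free guarantee exists. For independent copies of a Gaussian block, it exists if all correlations are nonnegative. If one correlation is negative, however weakly, the exact posterior can produce a decision that is infeasible with probability tending to one. We apply the results to staffing many $M/M/c$ queues at once.
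\end{abstract}

\maketitle

\section{Introduction}
We study the optimization problem
\begin{align*}\tag{TP}
\min_{x\in\cX}&\quad f(x)\\
\text{s.t.}&\quad \xi_{0,i}\le u_i(x),\quad i\in\{1,\ldots,m\},
\end{align*}
in which $u_i(x)$ is a capacity provided by the decision $x$ and $\xi_{0,i}$ is the requirement it must meet. Throughout, $\cX$ is a nonempty compact convex subset of a Euclidean space, $f$ is continuous and convex, and each $u_i$ is continuous and concave. We call the deterministic triple $(\cX,f,u)$ a \emph{convex program}.

The vector $\vxi_0\in\R^m$ is unknown, and the decision-maker sees only data $\bX$ with law $P_0$. Jaiswal, Honnappa and Rao~\cite{JHR} proposed to solve
\begin{align*}\tag{BJCCP}
\min_{x\in\cX}&\quad f(x)\\
\text{s.t.}&\quad Q\big(\xi_i\le u_i(x),\ i\in\{1,\ldots,m\}\,\big|\,\bX\big)\ge1-\alpha,
\end{align*}
where $Q$ is the posterior or a variational approximation to it. Their formulation allows more general costs and constraints. The one above is the classical case of random right-hand sides~\cite{MW,Prekopa}, which is convex whenever $Q$ is log-concave. They prove that the optimal value is consistent when $m=1$, and that any \emph{fixed} infeasible point is excluded with probability tending to one.

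The decision that gets implemented, however, is the data-dependent optimizer $\hat x$. The quantity that matters is therefore the probability of the event
\[
\cV=\{\text{(BJCCP) is feasible, and }u_i(\hat x)<\xi_{0,i}\text{ for some }i\}.
\]
For an exact posterior under a proper prior, the prior average of $P_0(\cV)$ is at most $\alpha$. This says nothing about a given $\vxi_0$, and there is reason for concern. The program divides the risk $\alpha$ among the constraints \emph{after} seeing the data. It might give the thinnest safety margin to the very requirement that was most underestimated. The standard protection is to enforce the constraints over a confidence region. This costs a margin of order $\sqrt{\log m}$ standard errors for a box, and $\sqrt m$ for an ellipsoid.

We show that convexity provides nearly all of this protection at no cost. Put
\[
N=\min\{m,\log(1/\alpha)\}.
\]
Our contributions are the following.
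\begin{enumerate}
\item \emph{A dimension-free guarantee.} For independent Gaussian errors and a flat prior, $P_0(\cV)\le\alpha(\log N+C)$ for every convex program and every $\vxi_0$, where $C$ is universal. Theorem~\ref{thm:upper} proves a finite-sample version for log-concave product posteriors, exact or variational. It needs no constraint qualification, smoothness of the program, or uniqueness of solutions.
\item \emph{A matching lower bound.} In the same Gaussian model the worst-case violation probability is $(1+o(1))\,\alpha\log N$ as $N\to\infty$ (Theorem~\ref{thm:lower}). The worst case over all $m$ is thus asymptotic to $\alpha\log\log(1/\alpha)$.
\item \emph{A dichotomy under dependence.} A bound of the same order holds for the exact Gaussian posterior when the correlations are nonnegative with bounded row sums (Theorem~\ref{thm:pos}). Replicating any block with a negative correlation can drive $P_0(\cV)$ to one (Theorem~\ref{thm:neg}).
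\end{enumerate}

\subsection{Relevant Literature}
The tendency of optimization to select favorable estimation errors is known as the optimizer's curse~\cite{SW}. Most frequentist remedies in constrained problems ensure that the whole data-driven feasible set lies inside the true one. Lam and Qian~\cite{LQ} review the dependence on dimension that results. They largely remove it, in a nonparametric setting, by splitting the sample and validating along a path of solutions. Gupta~\cite{Gupta} shows that ambiguity sets much smaller than confidence regions suffice if one asks only for a posterior guarantee. We give a frequentist guarantee for the Bayesian optimizer itself, computed once from all the data.

In selective inference, Romano, Shaikh and Wolf~\cite{RSW} and Zrnic and Fithian~\cite{ZF} spend part of the error budget to discard irrelevant targets and then correct over the rest. Optimized risk allocation has been studied when the law of the uncertainty, or an ambiguity set for it, is given~\cite{OW,XAJ}. We are not aware of an earlier dimension-free bound on the frequentist error of an allocation that is optimized against the same data.

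Two devices in our proofs are borrowed. Conditioning on all blocks of data but one is standard in multiple testing; see~\cite{FL}. Lemma~\ref{lem:gauss} uses the disjoint normal cylinders of Nazarov's work on Gaussian perimeter~\cite{Nazarov}. The harmonic sum behind our logarithm also resembles those in~\cite{Hommel,BY}, although there it is caused by dependence and grows without bound in $m$.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:ccp} states the inequality through which convexity enters. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:app} treats staffing. Theorems are proved where they are stated, and lemmas in Section~\ref{sec:proofs}.

\section{Notations and Definitions}\label{sec:not}
Vector inequalities are componentwise, $e_j$ is a coordinate vector, and $\one$ is the vector of ones. We take $0<\alpha\le1/4$ and set $a=-\log(1-\alpha)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bP=1-\Phi$. Define $z_\tau$ by $\bP(z_\tau)=\tau$, with the value $\infty$ when $\tau=0$. Let
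\[
H=-\log\Phi,\qquad \psi=-H'=\varphi/\Phi .
\]
Both functions decrease, and $H(z_\alpha)=a$. For $s\ge0$ we have the standard bounds
\[
s\bP(s)\le\varphi(s)\le(s+1)\bP(s),\qquad sH(s)\le\psi(s),\qquad(\log\psi)'(s)\le-s .
\]
As $z\to\infty$, uniformly in $|y|\le1$,
\begin{equation}\label{eq:mills}
H(z+y)=(1+O(1/z))\,\bP(z)e^{-zy-y^2/2},\qquad \psi(z+y)=(1+O(1/z))\,zH(z+y).
\end{equation}
Since $z_\tau^2\le2\log(1/\tau)$ for $\tau\le1/2$, splitting the integral at $\alpha/N$ gives, for $A,A'>0$,
\begin{equation}\label{eq:int}
\int_0^\alpha\min\{A\alpha/\tau,\ A'z_\tau^2,\ m\}\,d\tau\le A\alpha\log N+(1+4A')\alpha .
\end{equation}

\begin{definition}[Tangent and Bregman divergence]
For a differentiable convex function $g$, let $\ell_g(y;w)=g(w)+\nabla g(w)\cdot(y-w)$ and $D_g(y,w)=g(y)-\ell_g(y;w)\ge0$.
\end{definition}
In one dimension, $\ell_g(y;w)$ is nonincreasing in $w$ on $[y,\infty)$, and $D_g(y,w)\ge D_g(y_1,w_1)$ whenever $y\le y_1\le w_1\le w$.

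\begin{definition}[Gaussian model]
In the Gaussian model with positive definite correlation matrix $\Sigma$, we observe $Y\sim\mathcal N(\vxi_0,\Sigma)$ and use the flat-prior posterior $Q=\mathcal N(Y,\Sigma)$. We write $W=\vxi_0-Y$.
\end{definition}
Unequal variances and sample sizes reduce to this case by rescaling the $u_i$.

\section{Bayesian Chance Constrained Optimization}\label{sec:ccp}
Define the posterior risk $h(v)=-\log Q(\vxi\le v\mid\bX)$, so that the chance constraint reads $h(u(x))\le a$. In all our models $h$ is finite, nonincreasing and continuously differentiable. It is convex because log-concave densities have log-concave distribution functions~\cite{Prekopa}.

The following example shows that a proof cannot work with the feasible set alone.

\begin{example}
Take the Gaussian model with $\Sigma=I$ and $\vxi_0=0$, and let $\cX=[-m,m]^m$ and $u(x)=x$. Let $j$ minimize $Y_j$. Set $x_j=Y_j+z_{\alpha/2}$ and $x_i=m$ for $i\ne j$. As $m\to\infty$, with probability tending to one, this point satisfies the chance constraint although $x_j<0$. So the posterior feasible set is not contained in the true one. Moreover, $P_0(\cV)\to1$ for the nonconvex cost $f(x)=\min_ix_i$.
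\end{example}

The same example with $f\equiv0$ shows that ties must be broken sensibly. We let $\hat x$ be any measurable choice of an optimizer with the smallest posterior risk. This is no restriction when the optimal value exceeds $\min_\cX f$, since all optimizers then have risk $a$.

It is convenient to have a solution for every dataset. We therefore minimize the triple
\begin{equation}\label{eq:key}
\big(t,\ f(x),\ h(u(x)+t\one)\big)
\end{equation}
in lexicographic order, over $x\in\cX$ and $t\ge0$ with $h(u(x)+t\one)\le a$. A minimizer exists by compactness. Fix a measurable one, $(\hat x,\hat t)$, which extends the choice above: $\hat t=0$ exactly when (BJCCP) is feasible. We call $v=u(\hat x)+\hat t\one$ the \emph{solution} for $\bX$. Then
\[
\cV\subseteq\bigcup_{j}\{v_j<\xi_{0,j}\}.
\]
Write $\tilde\bX\preceq\bX$ if the minimal triple for $\tilde\bX$ is lexicographically at most that for $\bX$. Any two datasets are comparable.

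\begin{lemma}[Exchange inequality]\label{lem:ex}
Let $\bX$ and $\tilde\bX$ have risks $h,\tilde h$ and solutions $v,\tilde v$. If $\tilde\bX\preceq\bX$, then $\tilde h(\tilde v)\le\ell_h(\tilde v;v)$.
\end{lemma}

The inequality does not mention $\cX$, $f$ or $u$. This is why our upper bounds are uniform over convex programs.

\section{Feasibility Analysis}\label{sec:main}

\subsection{A dimension-free guarantee}
We begin with independent blocks of data.

\begin{assumption}\label{as:prod}
The data $\bX=(X_1,\ldots,X_m)$ consist of independent blocks, and $Q=\bigotimes_iQ_i$. Each $Q_i$ depends only on $X_i$ and has a positive log-concave density on $\R$.
\end{assumption}

If the prior and the likelihood factor over blocks, then the Kullback--Leibler minimization that defines mean-field variational Bayes splits over blocks. Assumption~\ref{as:prod} then holds for any variational family of positive log-concave densities, whether or not the exact posterior is log-concave.

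Let $T_i(s)$ be the quantile of $Q_i$ at level $\Phi(s)$, and put $Z_i=T_i^{-1}(\xi_{0,i})$. Then $h(v)=\sum_ih_i(v_i)$, where $h_i=H\circ T_i^{-1}$. The next assumption concerns one block at a time.

\begin{assumption}\label{as:reg}
There are $K,\kappa\ge1$ and $\delta\in[0,1/2]$ such that the following hold for each $i$.
\begin{enumerate}
\item For all $s\ge0$, both $P_0(Z_i>s)$ and $P_0(Z_i<-s)$ are at most $K\bP(s)+\delta$.
\item There are a constant $\sigma_i>0$ and a set $G_i$ with $P_0(X_i\notin G_i)\le\delta$, such that $\sigma_i\le T_i'(s)\le\kappa\sigma_i$ whenever $X_i\in G_i$ and $|s|\le z_\delta+1$.
\end{enumerate}
\end{assumption}

Condition (1) says that one-sided credible bounds for a single parameter are calibrated up to a factor $K$. For Gaussian $Q_i$, condition (2) says that the posterior standard deviation usually varies by at most a factor $\kappa$. The Gaussian model with $\Sigma=I$ has $K=\kappa=1$ and $\delta=0$. In this subsection, constants depend only on upper bounds for $K$ and $\kappa$.

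Call $s_i=T_i^{-1}(v_i)$ the \emph{slack} of constraint $i$. Since $\sum_iH(s_i)\le a$, every slack is at least $z_\alpha$. Also, $v_i<\xi_{0,i}$ if and only if $s_i<Z_i$. Put $B=\sqrt{z_\alpha}$, and fix $c>0$ such that $2e^{-c}(1+\kappa c)\le1/(4\kappa^2)$.

\begin{definition}\label{def:exp}
Given $\bX$ and $z$, an index $j$ is \emph{$z$-exposed} if
\begin{enumerate}
\item[(a)] $X_j\in G_j$ and $|Z_j|\le B$;
\item[(b)] $s_j\ge z+c/z$;
\item[(c)] block $j$ can be replaced by some $\tilde X_j\in G_j$ with $Z_j(\tilde X_j)\le z$, so that the $j$th coordinate of the new solution is less than $\xi_{0,j}$.
\end{enumerate}
\end{definition}

An exposed constraint has enough slack to absorb an error of size $z$, but the optimizer would remove that slack in response to the error. The core of the argument is a deterministic bound on the number of such constraints.

\begin{lemma}\label{lem:count}
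Under Assumptions~\ref{as:prod} and~\ref{as:reg}, there are constants $\alpha_0,C>0$ with the following property. For $\alpha\le\alpha_0$, $\delta<\tau\le\alpha$ and any dataset, the number of $z_\tau$-exposed indices is at most
\[
\min\big\{\kappa^2(1+C/B)\,\alpha/\tau,\ \ 13\kappa^3z_\tau^2\big\}.
\]
\end{lemma}

To prove it, we compare the datasets obtained by replacing one exposed block, and look at the costliest. By the exchange inequality, its solution gives risk at least about $\tau/\kappa^2$ to \emph{every} exposed constraint. The risk budget then yields the first bound, and the curvature of $h$ yields the second.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:prod} and~\ref{as:reg}, every convex program satisfies
\[
P_0(\cV)\le K\kappa^2\,\alpha\log\min\{m,\log(1/\alpha)\}+C(\alpha+m\delta),
\]
where $C$ depends only on upper bounds for $K$ and $\kappa$.
\end{theorem}

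\begin{proof}
By enlarging $C$ we may assume that $\alpha$ is small. Let
\[
p_j=P_0\big(v_j<\xi_{0,j}\mid X_i,\ i\ne j\big),\qquad t_j=(p_j-2\delta)_+/K,
\]
where $p_j$ is obtained by integrating over block $j$. A violation requires $Z_j>z_\alpha$, so $t_j\le\alpha$. If $\tau<t_j$, then
\[
p_j>K\tau+2\delta\ge P_0(X_j\notin G_j\text{ or }Z_j>z_\tau),
\]
and so condition (c) holds with $z=z_\tau$.

Let $I_j$ be the indicator of condition (a). Suppose that $I_j=1$ and $\delta<\tau<t_j$. Then either $j$ is $z_\tau$-exposed, or (b) fails. In the latter case $H(s_j)\ge e^{-c}\tau/2$ by~\eqref{eq:mills}. Integrating over $\tau$ and using Lemma~\ref{lem:count} and~\eqref{eq:int}, we obtain for every dataset
\begin{align*}
\sum_jI_jt_j&\le m\delta+2e^c\sum_jH(s_j)+\int_0^\alpha\min\big\{\kappa^2(1+C/B)\alpha/\tau,\ 13\kappa^3z_\tau^2,\ m\big\}\,d\tau\\
&\le m\delta+\kappa^2\alpha\log N+C'\alpha .
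\end{align*}
Here we used $\sum_jH(s_j)\le a\le2\alpha$ and $\log N=O(B)$.

Now $I_j$ depends only on $X_j$, while $t_j$ depends only on the other blocks. Hence
\[
\E[I_jt_j]=\E[I_j]\,\E[t_j]\ge(1-2K\bP(B))\,\E[t_j]-3\delta .
\]
Since $\bP(B)\log N$ is bounded, it follows that $\sum_j\E[t_j]\le\kappa^2\alpha\log N+C''(\alpha+m\delta)$. Finally, $P_0(\cV)\le\sum_j\E[p_j]\le K\sum_j\E[t_j]+2m\delta$.
\end{proof}

In regular parametric models, the usual limit theorems verify Assumption~\ref{as:reg}. The hypothesis below is the conclusion of the Bernstein--von Mises theorem~\cite{vdV}, or of its variational form~\cite{WB}.

\begin{corollary}\label{cor:bvm}
Fix $m$, and let Assumption~\ref{as:prod} hold at each sample size $n$. Suppose there are statistics $Y_{n,i}$ and constants $\sigma_{n,i}>0$ such that $(Y_{n,i}-\xi_{0,i})/\sigma_{n,i}\Rightarrow\mathcal N(0,1)$. Suppose also that the law of $(\xi_i-Y_{n,i})/\sigma_{n,i}$ under $Q_i$ tends to $\mathcal N(0,1)$ in total variation, in probability. Then, with a universal constant $C$,
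\[
\limsup_{n\to\infty}\ \sup_{(\cX,f,u)}P_0(\cV)\le\alpha(\log N+C).
\]
\end{corollary}

\begin{proof}
Log-concave densities that converge in distribution to a continuous density converge uniformly~\cite[Proposition~2]{CS}. Hence $(T_i(s)-Y_{n,i})/\sigma_{n,i}\to s$ and $T_i'(s)/\sigma_{n,i}\to1$, locally uniformly in probability. In particular $Z_i\Rightarrow\mathcal N(0,1)$. So for any $\kappa\in(1,2]$ and $\delta\in(0,1/2]$, Assumption~\ref{as:reg} holds with $K=1$ for all large $n$. Apply Theorem~\ref{thm:upper}, and then let $\kappa\downarrow1$ and $\delta\downarrow0$.
\end{proof}

A slight reduction of $\alpha$ gives a prescribed frequentist level. The resulting decision competes with every weighted Bonferroni rule, even one whose weights are chosen with knowledge of $\vxi_0$.

\begin{corollary}\label{cor:cal}
In the Gaussian model with $\Sigma=I$, let $\gamma$ be smaller than a universal constant, and take $\alpha=\gamma/(2\log\log(1/\gamma))$. Then $P_0(\cV)\le\gamma$. Moreover, for every dataset and all positive weights $w_i$ summing to one, the value of (BJCCP) is at most
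\[
\inf\{f(x):x\in\cX,\ u_i(x)\ge Y_i+z_{w_i\gamma}+\e_\gamma\text{ for all }i\},
\]
where $\e_\gamma=\log(\gamma/\alpha)/z_\gamma$ does not depend on $m$ and tends to $0$ with $\gamma$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second, $\bP(z+\e)\le e^{-z\e}\bP(z)$ shows that each point of the displayed set has posterior violation probability at most $\sum_iw_i\alpha=\alpha$.
\end{proof}

\subsection{Sharpness}
Let $\nu(m,\alpha)$ be the supremum of $P_0(\cV)$ over all $\vxi_0$ and all convex programs with at most $m$ constraints, in the Gaussian model with $\Sigma=I$.

\begin{theorem}\label{thm:lower}
As $N=\min\{m,\log(1/\alpha)\}\to\infty$, we have $\nu(m,\alpha)=(1+o(1))\,\alpha\log N$. In particular,
\[
\lim_{\alpha\to0}\frac{\sup_m\nu(m,\alpha)}{\alpha\log\log(1/\alpha)}=1 .
\]
The lower bound holds already for piecewise linear costs on a box, with $u(x)=x$.
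\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $\eta\in(0,1/10)$ and write $z=z_\alpha$. Limits are taken as $N\to\infty$, and are uniform in the indices $j,k,l$ below.

\emph{The program.} Let $n_0=0$ and $n_k=\lceil(1+\eta)^k\rceil$ for $k\ge1$. Let $p$ be the largest index with $n_p\le N^{1-\eta}$, and put $n=n_p$. Then $n\to\infty$ and $n=O(z^{2-2\eta})$. For $1\le k\le p$, define $w^k\in\R^n$ by
\[
w^k_l=1+\eta\ \ (l\le n_{k-1}),\qquad w^k_l=1\ \ (n_{k-1}<l\le n_k),\qquad w^k_l=0\ \ (l>n_k).
\]
Take $\vxi_0=0$, $\cX=[-3z,3z]^n$, $u(x)=x$, $\Lambda=10/\eta$, and
\[
f=\max_{1\le k\le p}f_k,\qquad f_k(x)=\Lambda^k\Big(\frac{w^k\cdot(x-z\one)}{z}+1+\frac\eta2\Big).
\]
In terms of $s=x+W$, the chance constraint is $\sum_lH(s_l)\le a$.

\emph{A reference allocation.} Fix $j\le n$, and let $k$ satisfy $n_{k-1}<j\le n_k$. For $l\le n_k$, define $s_l^*$ by $\psi(s_l^*)=\mu w_l^k$, where $\mu>0$ is chosen so that $\sum_{l\le n_k}H(s_l^*)=(1-n^{-2})a$. For $l>n_k$, let $H(s^*_l)=an^{-3}$. Then $s^*$ satisfies the chance constraint, so $s^*\ge z\one$.

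The first $n_k$ coordinates of $s^*$ differ by at most $\eta/z$, and one of them has $H(s_l^*)\ge a/(2n)$. Using $(\log H)'\le-z$ on $[z,\infty)$ and~\eqref{eq:mills}, we get
\begin{equation}\label{eq:ref}
z\le s_l^*\le z+\frac{3\log n}{z}\quad(l\le n),\qquad H(s_j^*)\ge\frac{(1-o(1))\,a}{(1+\eta)n_k}.
\end{equation}
Let $E_j$ be the event that
\[
s_j^*+\frac\eta z<W_j<z+1,\qquad\max_{l\ne j}|W_l|\le z,\qquad\max_{i\le p}\Big|\sum_{l\ne j}w^i_lW_l\Big|\le\frac{\eta z}8 .
\]
The events $E_1,\ldots,E_n$ are disjoint. The last two conditions are independent of $W_j$. They fail with probability at most $2n\alpha+O(n/(\eta z)^2)=o(1)$, by Kolmogorov's maximal inequality for the partial sums of $(W_l)_{l\neq j}$. Since $\bP(z+1)=o(\alpha/n)$,
\begin{equation}\label{eq:Ej}
P_0(E_j)\ge(1-o(1))\frac{e^{-\eta}\alpha}{(1+\eta)n_k}.
\end{equation}

\emph{On $E_j$, constraint $j$ is violated.} The point $x^*=s^*-W$ lies in $\cX$ and is feasible. By~\eqref{eq:ref} and $n\log n=o(z^2)$, for each $i\le p$ the quantity $w^i\cdot(x^*-z\one)/z$ is within $\eta/4$ of $-w^i_j$. Now $w_j^i$ equals $0$, $1$ or $1+\eta$ according as $i<k$, $i=k$ or $i>k$. Therefore
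\[
f_i(x^*)\le2\Lambda^{k-1}\ \ (i<k),\qquad f_k(x^*)\ge\tfrac52\Lambda^{k-1},\qquad f_i(x^*)<0\ \ (i>k).
\]
It follows that $f_k(\hat x)\le f(\hat x)\le f(x^*)=f_k(x^*)$. Hence $\hat s=\hat x+W$ satisfies $w^k\cdot(\hat s-s^*)\le0$, and
\[
\sum_{l\le n_k}D_H(\hat s_l,s_l^*)=\sum_{l\le n_k}\big(H(\hat s_l)-H(s^*_l)\big)+\mu\,w^k\cdot(\hat s-s^*)\le an^{-2}.
\]
If $\hat s_j\ge s_j^*+\eta/z$, the $j$th term alone would be at least $(e^{-\eta}-1+\eta-o(1))H(s_j^*)$. By~\eqref{eq:ref}, this exceeds $an^{-2}$ for large $n$. So $\hat s_j<s_j^*+\eta/z<W_j$, that is, $\hat x_j<0$.

\emph{Summation.} We have $(n_k-n_{k-1})/n_k\to\eta/(1+\eta)$ as $k\to\infty$, and $p\ge(1-\eta-o(1))(\log N)/\eta$. Summing~\eqref{eq:Ej} over $j$ gives
\[
P_0(\cV)\ge(1-o(1))\,\frac{e^{-\eta}(1-\eta)}{(1+\eta)^2}\,\alpha\log N .
\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Correlated errors}
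We turn to the Gaussian model with general $\Sigma$, in which the posterior does not factor. By translation we take $\vxi_0=0$. For $\Gamma\sim\mathcal N(0,\Sigma)$, let
\[
F(s)=P(\Gamma\le s),\qquad R=-\log F,\qquad\lambda=-\nabla R .
\]
Then $h(v)=R(v+W)$. Writing $\pi_l(s)=P(\Gamma_i\le s_i\text{ for all }i\ne l\mid\Gamma_l=s_l)$, we have
\begin{equation}\label{eq:lam}
\lambda_l(s)=\pi_l(s)\varphi(s_l)/F(s).
\end{equation}
In terms of the slacks $s=v+W$ and $\tilde s=\tilde v+\tilde W$, Lemma~\ref{lem:ex} becomes
\begin{equation}\label{eq:exG}
0\le D_R(\tilde s,s)\le\lambda(s)\cdot(\tilde W-W)\qquad\text{whenever }\tilde W\preceq W .
\end{equation}

\begin{lemma}\label{lem:gauss}
Suppose that $\Sigma$ has nonnegative entries and $F(s)\ge1-\alpha$. Then
\begin{enumerate}
\item $(\Sigma\lambda(s))_j\ge\varphi(s_j)/2$ for every $j$;
\item the numbers $r_l(s)=\pi_l(s)\bP(s_l)$ sum to at most $\alpha$;
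\item $R(s)-R(s+\Sigma t)\ge\sum_l\pi_l(s)\big(\Phi(s_l+t_l)-\Phi(s_l)\big)$ for every vector $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:pos}
Suppose that $\Sigma$ has nonnegative entries and row sums at most $\rho$. Then every convex program satisfies $P_0(\cV)\le C\rho\,\alpha\,(\log N+\rho)$, where $C$ is universal.
\end{theorem}

For example, this covers autoregressive errors $\Sigma_{ij}=q^{|i-j|}$ with $0\le q<1$, over any horizon.

\begin{proof}
Let $\e=e^{-3}/32$. We may assume that $\alpha$ is small and that $\rho^2\alpha\le1$. For $z\ge z_\alpha$ we then have $\varphi(2z)\le\alpha^2\varphi(z)$, and so
\begin{equation}\label{eq:far}
2\rho^2\varphi(2z)\le\e\varphi(z)/2 .
\end{equation}
By~\eqref{eq:lam}, any $s$ with $F(s)\ge1-\alpha$ satisfies
\begin{equation}\label{eq:near}
\lambda_l(s)\le6z\,r_l(s)\ \text{ if }s_l\le2z,\qquad\lambda_l(s)\le2\varphi(2z)\ \text{ if }s_l>2z .
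\end{equation}

Put $W^j=W+(z-W_j)\Sigma e_j$. This vector is independent of $W_j$ and has the conditional law of $W$ given $W_j=z$. Let $s$ and $s^j$ be the slack vectors of the solutions for $W$ and $W^j$. Write $\lambda=\lambda(s)$ and $\lambda^j=\lambda(s^j)$. Since $P_0(|W_j|\le1)>1/2$,
\begin{equation}\label{eq:slice}
P_0(\cV)\le2\,\E\int_{z_\alpha}^\infty\#\{j:|W_j|\le1,\ s^j_j<z\}\,\varphi(z)\,dz .
\end{equation}
We bound the integral for each fixed $W$.

First consider pairs $(j,z)$ with $(\Sigma^2\lambda)_j>\e\varphi(z)$. By~\eqref{eq:far} and~\eqref{eq:near}, they satisfy $\bP(z)\le\varphi(z)/z\le(12/\e)(\Sigma^2r(s))_j$. By Lemma~\ref{lem:gauss}(2), their total contribution to the integral is at most $12\rho^2\alpha/\e$.

Now fix $z$, and suppose that the set of remaining indices,
\[
J=\{j:|W_j|\le1,\ s_j^j<z,\ (\Sigma^2\lambda)_j\le\e\varphi(z)\},
\]
is nonempty. Choose $k\in J$ with $W^j\preceq W^k$ for all $j\in J$. By~\eqref{eq:exG},
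\[
(z-W_j)(\Sigma\lambda^k)_j\ge(z-W_k)(\Sigma\lambda^k)_k\qquad(j\in J).
\]
Lemma~\ref{lem:gauss}(1) then gives $(\Sigma\lambda^k)_j\ge\varphi(z)/4$ for all $j\in J$. Let $g=\sum_{j\in J}\Sigma e_j$, so that $0\le g\le\rho\one$, and let $S=\{l:s^k_l\le2z\}$. Summing over $J$, and discarding the indices $l\notin S$ by means of~\eqref{eq:far} and~\eqref{eq:near}, we get
\begin{equation}\label{eq:mass}
\sum_{l\in S}g_l\lambda_l^k\ge|J|\varphi(z)/8 .
\end{equation}
The left side is at most $6\rho z\alpha$. Hence $|J|\le48\rho\alpha/\bP(z)$.

For a second bound, put $t=g/(\rho z)$. If $l\in S$, then $\Phi(s_l^k+t_l)-\Phi(s_l^k)\ge e^{-3}t_l\varphi(s_l^k)$. Lemma~\ref{lem:gauss}(3), \eqref{eq:lam} and~\eqref{eq:mass} give the first inequality below, and the definition of $J$ gives the second:
\[
R(s^k)-R(s^k+\Sigma t)\ge\frac{2\e|J|\varphi(z)}{\rho z},\qquad\lambda\cdot\Sigma t\le\frac{\e|J|\varphi(z)}{\rho z}.
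\]
Since $D_R(s^k+\Sigma t,s)\ge0$, it follows that
\[
D_R(s^k,s)\ge R(s^k)-R(s^k+\Sigma t)-\lambda\cdot\Sigma t\ge\frac{\e|J|\varphi(z)}{\rho z}.
\]
On the other hand, $W^k\ge W$. The risk for $W^k$ is therefore pointwise at most that for $W$, and so $W^k\preceq W$. By~\eqref{eq:exG} and the entrywise inequality $\Sigma\le\Sigma^2$,
\[
D_R(s^k,s)\le2z(\Sigma\lambda)_k\le2z\e\varphi(z).
\]
Thus $|J|\le2\rho z^2$. Substituting $\tau=\bP(z)$ in~\eqref{eq:slice} and applying~\eqref{eq:int} completes the proof.
\end{proof}

The sign condition cannot be relaxed, even for blocks of size two.

\begin{theorem}\label{thm:neg}
Fix a positive definite $d\times d$ correlation matrix $\Sigma_0$, and let $\Sigma$ be block diagonal with $M$ copies of $\Sigma_0$.
\begin{enumerate}
\item If $\Sigma_0$ has no negative entry, then $P_0(\cV)\le Cd\,\alpha(\log\log(1/\alpha)+d)$ for all $M$ and all convex programs.
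\item If $\Sigma_0$ has a negative entry, then there are convex programs such that, for every fixed $\alpha\in(0,1/4]$, $P_0(\cV)\to1$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{thm:pos}. For part (2), relabel so that $(\Sigma_0)_{12}=-2\e<0$. Let $\cX=[-M,M]^{2M}$. In block $b$, set $u_{b1}=x_{b1}$, $u_{b2}=x_{b2}$, and $u_{bi}=M$ for $i>2$. Take
\[
f(x)=\max_b(\e x_{b1}+x_{b2}).
\]
Put $L=\sqrt{2\log M}$, $V_b=\e W_{b1}+W_{b2}$, and $\omega^2=\operatorname{Var}V_b+(1+\e)^2=2+2\e-2\e^2$. The following statements hold with probability tending to one. In particular, we may assume that $\max_{b,i}|W_{bi}|\le2L$.

Consider the point of $\cX$ with slacks $s_{b1}=s_{b2}=(\omega L+V_b)/(1+\e)$. Its cost is $\omega L$. Its posterior violation probability is at most $2\sum_b\bP(s_{b1})+o(1)$, and $\E\sum_b\bP(s_{b1})=M\bP(L)\to0$. So the point is feasible. The slacks $\hat s$ of the optimizer therefore satisfy
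\begin{equation}\label{eq:cost}
\hat s\ge0,\qquad\e\hat s_{b1}+\hat s_{b2}\le\omega L+V_b\quad\text{for all }b .
\end{equation}
Hence all coordinates of $\hat x$ are $O(L)$, and $\hat x$ is interior to $\cX$.

Moving $(x_{b1},x_{b2})$ along $\pm(1,-\e)$ does not change the cost. Since $\hat x$ has the least risk among optimizers, $\lambda_{b1}(\hat s)=\e\lambda_{b2}(\hat s)$. By independence, formula~\eqref{eq:lam} may be applied within block $b$. Given $\Gamma_{b2}=\hat s_{b2}$, the mean of $\Gamma_{b1}$ is nonpositive. The remaining coordinates have conditional mean $O(L)$ and slack at least $M-2L$. So within the block $\pi_{b2}\ge1/4$, and thus $\varphi(\hat s_{b1})\ge\e\varphi(\hat s_{b2})/4$. It follows that $\hat s_{b1}\le\hat s_{b2}+C_\e$, where $C_\e=\sqrt{2\log(4/\e)}$. Together with~\eqref{eq:cost}, this gives
\[
(1+\e)\hat x_{b1}\le\omega L+C_\e-(W_{b1}-W_{b2})\quad\text{for all }b .
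\]
But $\max_b(W_{b1}-W_{b2})/L$ tends in probability to $\sqrt{2+4\e}>\omega$. Hence some $\hat x_{b1}$ is negative.
\end{proof}

\section{Application}\label{sec:app}
\subsection{Optimal Staffing}
The staffing problem in~\cite{JHR} concerns one $M/M/c$ queue. Consider instead $m$ queues, such as sites or periods of the week, with unknown arrival rates $\lambda_i$ and service rates $\mu_i$. A continuous staffing plan $x\in\cX$ has convex cost $f(x)$ and supplies $c_i(x)>0$ servers to queue $i$, where $c_i$ is affine. Shared shifts couple the queues.

We impose the square-root staffing rule~\cite{HW}, $c_i(x)\ge\lambda_i/\mu_i+\zeta\sqrt{\lambda_i/\mu_i}$, for a service grade $\zeta\ge0$. This has the form (TP), with
\[
\xi_i=\log\frac{\lambda_i}{\mu_i},\qquad u_i(x)=2\log\frac{\sqrt{\zeta^2+4c_i(x)}-\zeta}{2},
\]
and each $u_i$ is concave.

At queue $i$ we observe $n_i$ interarrival times with sum $A_i$ and $n_i$ service times with sum $S_i$, all independent. Under the prior $\prod_id\lambda_i\,d\mu_i/(\lambda_i\mu_i)$, the posterior is a product of Gamma laws. It therefore equals its own variational approximation in the product Gamma family used in~\cite{JHR}.

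\begin{lemma}\label{lem:queue}
If all $n_i\ge n$, this model satisfies Assumptions~\ref{as:prod} and~\ref{as:reg} with $K=1$, a universal $\kappa$, and $\delta=\bP(\sqrt n)$.
\end{lemma}

\begin{theorem}
If all $n_i\ge n$, then for all true rates the probability that the Bayesian plan violates the staffing rule at some queue is at most
\[
C\big(\alpha\log\log(1/\alpha)+\alpha+me^{-n/2}\big),
\]
where $C$ is universal.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:queue} with Theorem~\ref{thm:upper}.
\end{proof}

In particular, $2\log(m/\alpha)$ observations of each kind per queue give a bound that does not depend on the number of queues.

\section{Conclusion}
For convex programs with independently estimated right-hand sides, a posterior chance constraint is nearly a frequentist one, uniformly in the dimension. In the Gaussian case, the worst-case price of letting the data allocate the risk is asymptotically the factor $\log\log(1/\alpha)$. Nonnegative correlations with bounded row sums preserve this order, whereas negative correlations can destroy the guarantee.

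We have not optimized the additive constant in Theorem~\ref{thm:upper}, and the best bound at conventional levels such as $\alpha=0.05$ remains open. So does the optimal dependence on $\rho$ in Theorem~\ref{thm:pos}. Our results do not cover uncertain coefficients of $x$, or costs estimated from the same data as the constraints.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
Let $(x,t)$ and $(\tilde x,\tilde t)$ be the two minimizers of~\eqref{eq:key}. For $\e\in(0,1]$, put $(x_\e,t_\e)=(1-\e)(x,t)+\e(\tilde x,\tilde t)$. Since $u$ is concave and $h$ is nonincreasing, the risk of this point under $\bX$ is at most $h(v+\e(\tilde v-v))$. Since $f$ is convex, $(t_\e,f(x_\e))$ is lexicographically at most $(t,f(x))$. It is strictly smaller if $(\tilde t,f(\tilde x))\ne(t,f(x))$.

If $\nabla h(v)\cdot(\tilde v-v)<0$, then for small $\e$ this point is feasible for $\bX$ and has a smaller triple, which is impossible. So $\ell_h(\tilde v;v)\ge h(v)$.

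It remains to show that $h(v)\ge\tilde h(\tilde v)$. If $(\tilde t,f(\tilde x))=(t,f(x))$, this is the definition of $\preceq$. Otherwise every $(x_\e,t_\e)$ must be infeasible for $\bX$. Letting $\e\downarrow0$ gives $h(v)=a\ge\tilde h(\tilde v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $z=z_\tau$, so that $B^2\le z<z_\delta$. We take $\alpha_0$ small, so $B$ is large. Let $J$ be the set of $z$-exposed indices, assumed nonempty. For $j\in J$, fix a dataset $\bX^j$ as in Definition~\ref{def:exp}(c). Let $v^j$ and $s^j$ be its solution and slacks, and let $\tilde h_j$ be the risk function of its replaced block. The symbols $v$, $s$, $h_i$ and $T_i$ refer to $\bX$.

For product posteriors, Lemma~\ref{lem:ex} says that a sum over blocks of terms ``risk minus tangent'' is nonpositive. A block on which the two datasets agree contributes a Bregman divergence, which is nonnegative. Each term is invariant under increasing affine changes of its coordinate, so we may take $\xi_{0,i}=0$ and $\sigma_i=1$.

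We first record some consequences of Assumption~\ref{as:reg}(2). For $j\in J$ and $z-1\le p\le q\le z+1$,
\begin{gather}
p-B\le T_j(p)\le\kappa(p+B),\qquad|h_j'(T_j(p))|\le\psi(p),\label{eq:T}\\
D_{h_j}(T_j(p),T_j(q))\ge H(p)-H(q)-\kappa\psi(q)(q-p).\label{eq:breg}
\end{gather}
For the replaced block we have $z_\alpha\le s_j^j<Z_j(\tilde X_j)\le z$, and hence
\begin{equation}\label{eq:own}
-\kappa(z-s^j_j)\le v_j^j<0 .
\end{equation}
Moreover, $|\tilde h_j'(v_j^j)|\ge\psi(s_j^j)/\kappa$, and $H(s_j^j)\le\psi(s^j_j)/\kappa$ because $s_j^j\ge\kappa$. Since $\psi(s_j^j)\ge\psi(z)$, it follows that
\begin{equation}\label{eq:tan}
\ell_{\tilde h_j}(y;v_j^j)\le-\psi(z)(z-B-2)/\kappa<0\qquad\text{for }y\ge z-1-B .
\end{equation}

\emph{Step 1: $\bX^j\preceq\bX$ for every $j\in J$.} Otherwise $\bX\preceq\bX^j$, and Lemma~\ref{lem:ex} gives $0\le h_j(v_j)\le\ell_{\tilde h_j}(v_j;v_j^j)$. Since $v_j\ge T_j(z)\ge z-B$, this contradicts~\eqref{eq:tan}.

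\emph{Step 2: a replacement moves the solution only a little.} By Step 1 and Lemma~\ref{lem:ex}, followed by~\eqref{eq:T}, \eqref{eq:own} and~\eqref{eq:mills},
\begin{align}
H(s_j^j)+\sum_{i\ne j}D_{h_i}(v_i^j,v_i)&\le\ell_{h_j}(v_j^j;v_j)\le\ell_{h_j}(v_j^j;T_j(z))\notag\\
&\le H(z)+\kappa\psi(z)(2z+B)\le3\kappa z^2\tau .\label{eq:budget}
\end{align}
On the other hand, $H(z-1)-H(z)-\kappa\psi(z)$ is asymptotic to $\tau e^{z-1/2}$, which exceeds $3\kappa z^2\tau$. This forces $s_j^j\ge z-1$. By~\eqref{eq:breg} with $p=z-1$ and $q=z$, and since $s_i\ge z$, it also forces $s_i^j\ge z-1$ for every other $i\in J$. Therefore
\begin{equation}\label{eq:loc}
v_j^j\ge-\kappa,\qquad v_i^j\ge z-1-B\qquad(i,j\in J,\ i\ne j).
\end{equation}

\emph{Step 3: the first bound.} Choose $k\in J$ with $\bX^j\preceq\bX^k$ for all $j\in J$. Define $z'>z$ by
\[
\psi(z')=\frac{\psi(z)}{\kappa^2(1+3/B)} .
\]
Then $z'-z=O(1/z)$, and $H(z')=(1+O(1/B))\tau/\kappa^2$ by~\eqref{eq:mills}. We claim that
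\begin{equation}\label{eq:claim}
s_j^k\le z'\qquad\text{for all }j\in J .
\end{equation}
This is clear for $j=k$. For $j\ne k$, apply Lemma~\ref{lem:ex} to $\bX^j\preceq\bX^k$. These datasets differ only in blocks $j$ and $k$. Dropping the nonnegative terms gives
\[
\ell_{h_j}(v_j^j;v_j^k)+\ell_{\tilde h_k}(v_k^j;v_k^k)\ge0 .
\]
By~\eqref{eq:tan} and~\eqref{eq:loc}, the first summand is therefore at least $\psi(z)(z-B-2)/\kappa$. If $s_j^k>z'$, then by~\eqref{eq:T} and~\eqref{eq:loc} it is also at most
\[
\ell_{h_j}(v_j^j;T_j(z'))\le H(z')+\kappa\psi(z')(z'+B+1)\le\kappa\psi(z')(z+B+3).
\]
These two bounds are incompatible, because $(z+B+3)/(z-B-2)<1+3/B$ when $z\ge B^2$ and $B$ is large. This proves~\eqref{eq:claim}. The chance constraint for $\bX^k$ now gives $|J|H(z')\le a=\alpha(1+O(\alpha))$, which is the first bound.

\emph{Step 4: the second bound.} Let $z''=z+c/z$. By~\eqref{eq:mills},
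\[
H(z')\ge\frac{\tau}{2\kappa^2},\qquad H(z'')\le2e^{-c}\tau,\qquad\psi(z'')\le2e^{-c}z\tau .
\]
In particular $z'<z''$. For $j\in J\setminus\{k\}$ we thus have $s_j^k\le z'<z''\le s_j$. By~\eqref{eq:breg} and the choice of $c$,
\[
D_{h_j}(v_j^k,v_j)\ge\frac\tau{2\kappa^2}-2e^{-c}(1+\kappa c)\tau\ge\frac\tau{4\kappa^2}.
\]
Inserting this into~\eqref{eq:budget} for the dataset $\bX^k$ gives $|J|-1\le12\kappa^3z^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For (1), write $\Gamma=\Gamma_j\Sigma e_j+\Gamma^\perp$, where $\Gamma^\perp$ is independent of $\Gamma_j$. Let
\[
U=\sup\{y:\Gamma^\perp+y\Sigma e_j\le s\}\in[-\infty,s_j].
\]
Since $\Sigma e_j\ge0$, we have $F(s+y\Sigma e_j)=\E\,\Phi(U+y)$. At $y=0$ this gives $P(U<0)\le2\alpha\le1/2$. Differentiating at $y=0$ gives
\[
(\Sigma\lambda(s))_j\ge\E\,\varphi(U)\ge\varphi(s_j)P(U\ge0)\ge\varphi(s_j)/2 .
\]

For (2) and (3), let $O=\{w:w\le s\}$, and consider the cylinders
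\[
C_l=\{w+y\Sigma e_l:\ w\in O,\ w_l=s_l,\ 0<y\le t_l\}.
\]
In the inner product defined by $\Sigma^{-1}$, the vector $\Sigma e_l$ is an outer normal to the facet $w_l=s_l$ of $O$. So the nearest point of $O$ to $w+y\Sigma e_l$ is $w$. The vectors $\Sigma e_l$ are linearly independent, so the cylinders are disjoint from one another and from $O$. The decomposition used in (1) shows that
\[
P(\Gamma\in C_l)=\pi_l(s)\big(\Phi(s_l+t_l)-\Phi(s_l)\big).
\]
Letting all $t_l\to\infty$ proves (2). Since $\Sigma$ has nonnegative entries, each $C_l$ lies in $\{w:w\le s+\Sigma t\}$. Part (3) follows, because $R(s)-R(s+\Sigma t)\ge F(s+\Sigma t)-F(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Put $Y_i=\log(S_i/A_i)$ and $k=n_i$. The posterior law of $\xi_i-Y_i$ and the sampling law of $\xi_{0,i}-Y_i$ coincide. Both are the law of the logarithm of a ratio of two independent Gamma$(k,1)$ variables. Its density is proportional to $e^{-U}$, where $U(w)=2k\log\cosh(w/2)$ is convex. So Assumption~\ref{as:prod} holds, $Z_i$ is exactly standard normal, and $T_i=Y_i+T$ for a deterministic odd function $T$. Since $z_\delta+1\le2\sqrt k$, it suffices to show that $\sqrt k\,T'(s)$ lies between two positive universal constants for $0\le s\le2\sqrt k$. Below, $c$ and $C$ denote such constants.

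Let $\chi$ be the hazard rate of this law, and let $\chi_0=\varphi/\bP$. Then
\[
T'(s)=\frac{\chi_0(s)}{\chi(T(s))},\qquad\frac1{\chi(w)}=\int_0^\infty e^{-(U(w+y)-U(w))}\,dy,
\]
and $c(1+s)\le\chi_0(s)\le1+s$ for $s\ge0$. For $w,y\ge0$, convexity and $U''\le k/2$ give
\[
\max\{U'(w)y,\ U(y)\}\le U(w+y)-U(w)\le\tfrac k2\big(wy+y^2/2\big).
\]
Since $U(y)\ge ck\min\{y,y^2\}$, it follows that
\[
\max\{k\tanh(w/2),\ c\sqrt k\}\le\chi(w)\le\sqrt{k/2}\,\chi_0\big(w\sqrt{k/2}\big).
\]
The right side is the hazard rate of $\mathcal N(0,2/k)$. Both laws have median zero, so $T(s)\ge s\sqrt{2/k}$ for $s\ge0$.

For $0\le s\le2\sqrt k$, the lower bound on $\chi$ now gives $\chi(T(s))\ge c\sqrt k(1+s)$, and hence $T'(s)\le C/\sqrt k$. Consequently $T(s)\le Cs/\sqrt k$. The upper bound on $\chi$ then gives $\chi(T(s))\le C\sqrt k(1+s)$, and hence $T'(s)\ge c/\sqrt k$.
\end{proof}

\end{document}
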